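# A short proof for the MIR facets of the network design arc set with variable upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main result of Atamtürk and Günlük on the network design arc set with variable upper bounds. We determine which of their mixed-integer rounding inequalities define facets. We then show that adding these facets to the continuous relaxation removes all of its fractional extreme points and makes every extreme point of the convex hull extreme in the strengthened relaxation. Validity and strength both come from covering a symmetric union of intervals. The original statements need small corrections in degenerate cases; in particular, an integral right-hand side must be given remainder one rather than zero.

## 1 Introduction

Given a finite set $N$, demands $a_i>0$ for $i\in N$, and an existing capacity $a_0\ge 0$, the *network design arc set with variable upper bounds* is

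$$\mathcal P=\Big\{(x,y,z)\in\mathbb R_+^N\times\mathbb Z_+\times\{0,1\}^N\ :\ \sum_{i\in N}a_ix_i\le a_0+y,\quad x\le z\Big\}.$$

Here $y$ counts the units of capacity added to an arc, $x_i$ is the share of demand $i$ sent through it, and $z_i$ indicates whether that demand may use the arc. We abbreviate the *capacity constraint* to

$$ax\le a_0+y. \tag{1}$$

Imposing $z=\mathbf 1$, $x=z$, or $y=0$ gives the splittable flow arc set, the unsplittable flow arc set, or the single node fixed-charge flow set, respectively. See [3] for a survey of the first two.

Below we recall the inequalities of Atamtürk and Günlük [1], state the theorem, and discuss earlier work. Section 2 locates the fractional extreme points of the relaxation, and Section 3 proves the theorem. The proofs use only elementary facts about polyhedra.

We write $\operatorname{conv}(\mathcal P)$ for the convex hull of $\mathcal P$ and $\operatorname{relax}(\mathcal P)$ for its continuous relaxation. A point of $\operatorname{relax}(\mathcal P)\setminus\mathcal P$ is called *fractional*. We put $n=|N|$, $a(S)=\sum_{i\in S}a_i$, $r_i=a_i-\lfloor a_i\rfloor$ and $(t)^+=\max\{t,0\}$. The incidence vector of $S$ is $\mathbf 1_S$.

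### 1.1 MIR inequalities

Call $S\subseteq N$ a *cover* if $\lambda=a(S)-a_0>0$. For a cover $S$, let

$$\eta=\lceil\lambda\rceil,\qquad \rho=\lambda-\eta+1\in(0,1].$$

For $S'\subseteq S$, the *mixed-integer rounding (MIR) inequality* [1, inequality (24)] is

$$\rho y+\sum_{i\in S}a_i(z_i-x_i)+\sum_{i\in S}c_i(1-z_i)\ \ge\ \rho\eta, \tag{2}$$

where $c_i=\rho\lfloor a_i\rfloor+r_i$ for $i\in S'$ and $c_i=\rho\min\{\eta,\lceil a_i\rceil\}$ for $i\in S\setminus S'$.

**Theorem 1** *The MIR inequalities (2) are valid for $\mathcal P$, and the following statements hold.*

1. *Inequality (2) defines a facet of $\operatorname{conv}(\mathcal P)$ if and only if all three conditions below hold:*

   *(i) $\lambda\notin\mathbb Z$, or $\lambda<\max_{i\in S}a_i$, or $S=N$;*

   *(ii) $a(S)>\rho$ or $|S|=1$;*

   *(iii) $S'$ gives the same coefficients $c_i$ as $S^*=\{i\in S: a_i<\lambda,\ r_i<\rho\}$.*

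2. *Each fractional extreme point of $\operatorname{relax}(\mathcal P)$ violates a facet-defining inequality (2).*

3. *Each extreme point of $\operatorname{conv}(\mathcal P)$ is extreme in the polyhedron defined by $\operatorname{relax}(\mathcal P)$ and the inequalities (2). The facet-defining ones with $\lambda\notin\mathbb Z$ suffice for this.*

The three parts correspond to Propositions 21, 22 and 23 of [1]. All our comparisons refer to the 2005 report, from which Theorem 1 differs in three ways.

First, the report takes $\rho=\lambda-\lfloor\lambda\rfloor$. This agrees with our value unless $\lambda\in\mathbb Z$, when it reduces (2) to a combination of bounds. Part 2 is false under that convention. For $N=\{1\}$, $a_1=2$ and $a_0=1$, the only cover has $\lambda=1$, so the fractional extreme point $(\frac12,0,\frac12)$ survives. With $\rho=1$ we get $2x_1\le y+z_1$, which cuts it off. This cut belongs to another family in the report (see Remark 5), so the overall conclusion of [1] is unaffected.

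Second, the facet conditions in the report are $\lambda\notin\mathbb Z$, $a(S)>\rho$ and $S'=S^*$. They are sufficient, but necessity has exceptions even when $\lambda\notin\mathbb Z$. For $a=(1,\frac12)$ and $a_0=0$, the cover $\{2\}$ gives the facet $x_2\le y$ although $a(S)=\rho$. The cover $\{1,2\}$ gives the same facet for all four choices of $S'$.

Third, Proposition 23 of [1] assumes that (1) defines a facet. Part 3 does not need this assumption.

### 1.2 Earlier arguments

The proof in [1] derives (2) by two rounds of the MIR procedure [8], an approach later developed into mingling [2]. It establishes the facets by solving for the coefficients of an arbitrary equation satisfied on the face. This requires separate constructions for $S'$ and $S\setminus S'$ and an analysis of sums of fractional parts. For part 3, it classifies the extreme points of $\operatorname{conv}(\mathcal P)$ and lists $2n+1$ facets through each type.

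We read the coefficients as lengths inside a single subset of the real line. Covering this set gives validity in one step. Reflecting it gives the tight points, with no distinction between $S'$ and $S\setminus S'$ and no equations to solve. For part 3, one explicit convex combination replaces the classification.

Several ingredients are known. Our function $\phi$ is a truncation of the MIR function [8], and the roles of subadditivity and symmetry go back to Gomory and Johnson [6]. Measuring where a two-slope function takes each slope is a familiar way to check subadditivity; see, for example, [5]. Our dimension count is the one behind sequential lifting [10]. Finally, Proposition 8 is in substance the convex hull theorem of Magnanti, Mirchandani and Vachani [7]. We prove it directly, using the set chosen by the separation algorithm of Atamtürk and Rajan [4].

## 2 Basic properties of conv($\mathcal P$) and relax($\mathcal P$)

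The polyhedron $\mathcal B=\{(x,y,z):\mathbf 0\le x\le z\le\mathbf 1,\ y\ge0\}$ is a product of $n$ triangles and a ray, and its vertices are integral. Adding (1) to $\mathcal B$ gives $\operatorname{relax}(\mathcal P)$. The polyhedron $\operatorname{conv}(\mathcal P)$ contains all points of $\mathcal B$ with $y\ge\lceil a(N)\rceil$, so it has full dimension $2n+1$. Hence, if a facet-defining inequality is a sum of valid inequalities, every summand is a multiple of it.

**Lemma 2** *Let $p=(x,y,z)$ be a fractional extreme point of $\operatorname{relax}(\mathcal P)$. Then $S=\{i:x_i>0\}$ is a cover, $x_i=z_i$ for all $i\in S$, and one of the following holds:*

1. *$y=\lambda\notin\mathbb Z$, and $z_i=1$ for all $i\in S$;*
2. *$y=0$, and there is a $k\in S$ with $\lambda<a_k$ and $z_i=1$ for all $i\in S\setminus\{k\}$.*

**Proof** Let $G$ be the face of $\mathcal B$ with $p$ in its relative interior. It is not a vertex, because $p$ is fractional. Since $p$ is extreme, $ax-y$ varies along every nonzero direction parallel to $G$. So $G$ is an edge, and extremality also forces (1) to be tight at $p$.

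Along an edge of a product, one factor moves while the others stay at vertices. If the ray moves, we are in case 1. If triangle $k$ moves, then $y=0$ and $z_k$ must be fractional. This excludes the side $z_k=1$. The side $x_k=0$ is excluded because $ax-y$ is constant on it. Thus $0<x_k=z_k<1$ and $\lambda=a_k(1-z_k)$, which gives case 2. ∎

## 3 Mixed-integer rounding inequalities

Fix a cover $S$. Let $\ell$ denote total length, and define

$$E=\bigcup_{j=0}^{\eta-1}[j,\,j+\rho]\ \subseteq\ [0,\lambda],\qquad \phi(t)=\ell\big(E\cap[0,t]\big)\quad\text{for }t\ge0.$$

Thus $\phi(t)=\rho\lfloor t\rfloor+\min\{\rho,\,t-\lfloor t\rfloor\}$ for $t\le\lambda$, and $\phi(t)=\ell(E)=\rho\eta$ for $t\ge\lambda$. Equivalently,

$$\phi(t)=\min\big\{\rho\eta,\ \ \rho\lceil t\rceil,\ \ \rho\lfloor t\rfloor+t-\lfloor t\rfloor\big\}. \tag{3}$$

These formulas show that $c_i\ge\phi(a_i)$ for every choice of $S'$, with equality for $S'=S^*$. So (2) is the sum of

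$$\rho y+\sum_{i\in S}a_i(z_i-x_i)+\sum_{i\in S}\phi(a_i)(1-z_i)\ \ge\ \rho\eta \tag{4}$$

and the bounds $(c_i-\phi(a_i))(1-z_i)\ge0$. Condition (iii) says precisely that (2) is (4).

**Lemma 3** *For every $t\ge 0$:*

1. *any interval of length $t$ meets $E$ in length at most $\phi(t)$;*
2. *$\phi(t)+\phi\big((\lambda-t)^+\big)=\rho\eta$.*

**Proof** A unit interval meets $E\subseteq\mathbb Z+[0,\rho]$ in length at most $\rho$. An interval of length $t$ is covered by $\lceil t\rceil$ unit intervals. It is also covered by $\lfloor t\rfloor$ unit intervals and one of length $t-\lfloor t\rfloor$. Together with $\ell(E)=\rho\eta$, this gives the three bounds in (3). The second statement holds because $E$ is symmetric about $\lambda/2$. ∎

**Proposition 4** *Inequality (4), and hence (2), is valid for $\mathcal P$.*

**Proof** By (1), each point of $\mathcal P$ satisfies

$$y+\sum_{i\in S}a_i(z_i-x_i)+\sum_{i\in S}a_i(1-z_i)\ \ge\ \lambda.$$

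We can therefore cover $[0,\lambda]$ by laying end to end $y$ unit intervals, one interval of length $\sum_{i\in S}a_i(z_i-x_i)$, and one interval of length $a_i$ for each $i\in S$ with $z_i=0$. By Lemma 3, the length of $E$ that they cover is at most the left-hand side of (4). They cover all of $E$, whose length is $\rho\eta$. ∎

**Remark 5** *At $z=\mathbf 1$, inequality (4) is the residual capacity inequality of [7]. If $\lambda\le1$ or $\lambda\in\mathbb Z$, then $E=[0,\lambda]$ and $\phi(t)=\min\{t,\lambda\}$. In this case (4) is the capacity flow cover inequality of [1], and at $y=0$ it is the flow cover inequality of [9].*

We now prove the three parts of Theorem 1 in order.

**Proposition 6** *Inequality (2) defines a facet of $\operatorname{conv}(\mathcal P)$ if and only if (i), (ii) and (iii) hold.*

**Proof** *Necessity.* If (iii) fails, then (2) is the sum of (4) and a nonzero combination of the bounds $z_i\le1$, so it is not facet-defining. We may thus assume that (2) is (4).

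If (i) fails, then $\rho=1$ and $\phi(a_i)=a_i$ for $i\in S$. So (4) reads $\sum_{i\in S}a_ix_i\le a_0+y$. This is the sum of (1) and the bounds $-a_jx_j\le0$ for $j$ in the nonempty set $N\setminus S$.

If (ii) fails, then $|S|\ge2$, and $a(S)-\rho=a_0+\eta-1$ forces $a_0=0$ and $\eta=1$. So (4) reads

$$\sum_{i\in S}a_i(y-x_i)\ge0. \tag{5}$$

This is the sum of the inequalities (4) for the covers $\{i\}$, $i\in S$, each of which has $0<a_i<1$.

*Sufficiency.* Let $F$ be the set of points of $\mathcal P$ at which (4) is tight. It contains

$$F_0=\big\{(x,\ \eta-1,\ \mathbf 1_S)\ :\ \mathbf 0\le x\le\mathbf 1_S,\ \ ax=a(S)-\rho\big\},$$

which has dimension $|S|-1$ by (ii). All points of $F_0$ satisfy the $2n+1-|S|$ equations

$$y=\eta-1;\qquad z_k=1\ \ (k\in S);\qquad z_j=0,\ x_j=0\ \ (j\in N\setminus S).$$

For each equation in turn, we give a point of $F$ that violates it and satisfies all later ones. Each such point raises the dimension by one, so $F$ has dimension $2n$, as required.

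1. For $y=\eta-1$, take $(\mathbf 1_S,\eta,\mathbf 1_S)$.

2. For $z_k=1$, let $t=(\lambda-a_k)^+$. Since $t\le\lambda$, we have $\phi(t)=\rho y+s$ with $(y,s)$ equal to $(\lceil t\rceil,0)$ or $(\lfloor t\rfloor,t-\lfloor t\rfloor)$. Take this $y$ and $z=\mathbf 1_{S\setminus\{k\}}$. As $s\le t\le a(S\setminus\{k\})$, we can choose $\mathbf 0\le x\le z$ with $ax=a(S\setminus\{k\})-s$. The point is feasible because $ax\le a_0+t-s\le a_0+y$. By Lemma 3, the left-hand side of (4) is $\phi(t)+\phi(a_k)=\rho\eta$.

3. If $S\ne N$, then (i) provides a point of $F$ at which (1) is slack: the point of step 1 if $\lambda\notin\mathbb Z$, or a point of step 2 with $a_k>\lambda$. For each $j\in N\setminus S$, start from this point, first raise $z_j$ to $1$, and then raise $x_j$ slightly. Both new points lie in $F$, since neither variable occurs in (4). ∎

**Proposition 7** *Each fractional extreme point of $\operatorname{relax}(\mathcal P)$ violates a facet-defining inequality (4).*

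**Proof** Take the cover $S$ of Lemma 2. In the two cases of that lemma, the left-hand side of (4) is

$$\rho\lambda<\rho\eta\qquad\text{or}\qquad\phi(a_k)(1-z_k)=\rho\eta(1-z_k)<\rho\eta,$$

and in both cases (i) holds. If (ii) holds, this violated inequality defines a facet. Otherwise the point violates one of the summands of (5), and these define facets by Proposition 6. ∎

Let $\mathcal M$ be the set of points of $\operatorname{relax}(\mathcal P)$ that satisfy (4) for all covers with $\lambda\notin\mathbb Z$. By Proposition 6 and (5), the facet-defining inequalities among these already define $\mathcal M$.

**Proposition 8** *Each point of $\mathcal M$ with $z\in\{0,1\}^N$ lies in $\operatorname{conv}(\mathcal P)$. Consequently, each extreme point of $\operatorname{conv}(\mathcal P)$ is extreme in $\mathcal M$, and stays extreme when further valid inequalities are added.*

**Proof** Let $(x,y,z)$ be such a point, and write $y=m+f$ with $m=\lfloor y\rfloor$. We may assume $f>0$. Put $S=\{i:x_i>f\}$ and $\lambda=a(S)-a_0$, and note that $z_i=1$ for $i\in S$. We claim that

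$$\sum_{i\in S}a_i(1-x_i)\ \ge\ (1-f)(\lambda-m). \tag{6}$$

For $\lambda\le m$ this is trivial, and for $m<\lambda<m+1$ it is (4). For $\lambda\ge m+1$, inequality (1) bounds the left-hand side below by $\lambda-m-f\ge(1-f)(\lambda-m)$.

Let $w_i=(x_i-f)^+/(1-f)$ for $i\in N$. Then $\mathbf 0\le w\le x$, and (6) says that $aw\le a_0+m$. So we can choose $u$ with $w\le u\le x$ and $au=\min\{ax,\,a_0+m\}$. With $v=u+(x-u)/f$ we have

$$(x,y,z)=(1-f)\,(u,m,z)+f\,(v,m+1,z).$$

Both points on the right belong to $\mathcal P$. Indeed, $\mathbf 0\le u\le v\le z$, where the last inequality follows from

$$fv_i\le x_i-(1-f)w_i=\min\{x_i,f\}\le fz_i.$$

Moreover, (1) gives $ax-au\le f$, so $av\le au+1\le a_0+m+1$. This proves the first statement.

An extreme point $p$ of $\operatorname{conv}(\mathcal P)$ lies in $\mathcal P\subseteq\mathcal M$. If $p$ is the midpoint of two points of $\mathcal M$, both have the same binary vector $z$ as $p$. They therefore lie in $\operatorname{conv}(\mathcal P)$, and so they equal $p$. ∎

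Propositions 4, 6, 7 and 8 together prove Theorem 1.

## 4 Concluding remarks

Two properties of the set $E$ account for the MIR facets of $\operatorname{conv}(\mathcal P)$. Among intervals of a given length, the initial one contains the most of $E$, which gives validity. By symmetry the final one contains just as much, so no coefficient $\phi(a_k)$ can be reduced. We have not treated the further lifted, augmented and scaled families of [1], which are not needed for Theorem 1.
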